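# Sharp Limits of the Bounding-Ellipsoid Recursion in Kernel Set-Membership Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how fast the bounding ellipsoid of a kernel set-membership filter can shrink when the weights of the K-BEACON recursion are replaced by arbitrary nonnegative causal weights. The system lies in the span of a fixed dictionary of $m$ kernels. The noise is i.i.d. and symmetric, with a power law at its known bound. For uniform noise on $[-1,1]$, the half-width $\rho_n$ of the error band certified by the ellipsoid satisfies $\limsup n\rho_n^3\ge4\sqrt3\,m^2$ with probability one. Moreover, if the error of the filter is $O(n^{-a})$ and $\rho_n=O(n^{-b})$ with $a,b>0$, then $a+2b\le1$. For the Gaussian kernel and i.i.d. inputs with a density, a selective-update algorithm attains every pair $a\ge b>0$ on this boundary. For the Laplacian kernel on an interval and a designed input sequence, a second algorithm attains the constant $4\sqrt3\,m^2$ for every $m$.**

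***Index Terms*—Adaptive filters, set-membership filtering, bounding ellipsoids, kernel methods, lower bounds.**

## I. Introduction

Set-membership filtering (SMF) delivers a parameter estimate together with a set that is guaranteed to contain the true parameter. The set of all parameters consistent with the data, called the exact membership set, is usually replaced by an ellipsoid. Each new ellipsoid is obtained by adding a multiple of the newest constraint to the inequality that defines the old one. The algorithms of Fogel and Huang [2], Dasgupta and Huang [3], and the BEACON algorithm [4] all have this form, and differ in their choice of weight [5]. Chen, Werner, Kuh and Huang [1] extended the recursion to kernel expansions and obtained K-BEACON. They also derived K-SM-NLMS, a kernel version of the projection algorithm of [6].

The exact membership set is well understood. It converges to a point when the noise bound is tight and the input is exciting; see [7], [8] and [1, Theorem 4]. For linear systems with uniform noise, its diameter is $O(1/n)$ up to logarithmic factors [9], and the order $1/n$ is minimax optimal [10].

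Less is known about the ellipsoid that a filter actually stores. Bai and Huang [11] proved that optimal sequential ellipsoids converge to a point. Deller *et al.* [12] showed that the center of the BEACON ellipsoid can converge although the ellipsoid does not shrink to a point. Li *et al.* [9] remark that the convergence rates of efficient approximations to the membership set are unknown.

This paper asks how much of the convergence in [1, Theorem 4] can be transferred to the ellipsoids of [1, Theorem 1] by the best possible choice of weights. We are not aware of an earlier determination of this optimum. For a fixed dictionary of size $m$ that represents the system exactly, and uniform noise on $[-1,1]$, the main results are:

- No causal weights keep the certified half-width below $(cm^2/n)^{1/3}$ for all large $n$ if $c<4\sqrt3$. This holds even when the inputs are chosen adaptively and the true parameter is known.
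- An accurate center and a small ellipsoid are competing goals. Their decay exponents $a,b>0$ obey $a+2b\le1$.
- All exponents $a\ge b>0$ on this boundary are attained for the Gaussian kernel with i.i.d. inputs that have a density.
- The constant $4\sqrt3\,m^2$ is attained for the Laplacian kernel on an interval with a deterministic input sequence.

Section II fixes the model and the class of algorithms. Section III states the lower bounds for general power-law noise, and Section IV presents the matching algorithms. Section V gives an example, and Section VI concludes.

Notation: Vectors and matrices are boldface. We write $t_+=\max(t,0)$, and w.p.1 for "with probability one." In statements that hold w.p.1, the terms $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

## II. The Bounding-Ellipsoid Recursion

Let $\kappa$ be a continuous kernel on a compact set $\mathcal X$. Fix dictionary points $\chi_1,\dots,\chi_m\in\mathcal X$ and put

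$$\mathbf u(x)=[\kappa(x,\chi_1)\ \cdots\ \kappa(x,\chi_m)]^{\mathrm T}.$$

We assume that the vectors $\mathbf u(x)$ are nonzero and span $\mathbb R^m$. This holds for the Gaussian and Laplacian kernels with distinct dictionary points. With $\mathbf u_i=\mathbf u(x_i)$, the data are

$$y_i=\hat{\mathbf w}^{\mathrm T}\mathbf u_i+v_i .$$

The output is scaled so that the error bound is $\gamma=1$. The noise samples $v_i$ are i.i.d. in $[-1,1]$. We call $d_i=1-v_i^2$ the *slack* of sample $i$.

*Assumption 1:* The law of $v_i$ is symmetric, and for some $K,\alpha>0$,

$$F(t):=\mathrm{Prob}\{d_i\le t\}=(K+o(1))\,t^\alpha\qquad(t\downarrow0).$$

If the noise has a density with a positive limit at $\pm1$, then $\alpha=1$ and $K$ is that limit. Uniform noise has $K=1/2$.

Consider the ellipsoids

$$\mathcal E_i=\{\mathbf w:(\mathbf w-\mathbf w_i)^{\mathrm T}\mathbf A_i(\mathbf w-\mathbf w_i)\le\sigma_i^2\},$$

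where $\mathbf A_i$ is the matrix $\mathbf P_i^{-1}$ of [1]. The initial ellipsoid is deterministic, has $\mathbf A_0\succ0$, and contains $\hat{\mathbf w}$ in its interior. Let $e_i=y_i-\mathbf w_{i-1}^{\mathrm T}\mathbf u_i$ and $G_i=\mathbf u_i^{\mathrm T}\mathbf A_{i-1}^{-1}\mathbf u_i$. For weights $0\le\lambda_i<\infty$, the recursion of [1, Theorem 1] is

$$\begin{aligned}
\mathbf A_i&=\mathbf A_{i-1}+\lambda_i\mathbf u_i\mathbf u_i^{\mathrm T},\\
\mathbf w_i&=\mathbf w_{i-1}+\lambda_i\mathbf A_i^{-1}\mathbf u_ie_i,\\
\sigma_i^2&=\sigma_{i-1}^2+\lambda_i-\frac{\lambda_ie_i^2}{1+\lambda_iG_i}.
\end{aligned}\tag{1}$$

K-BEACON uses $\lambda_i=(|e_i|-1)_+/G_i$. Positive forgetting factors produce no additional ellipsoids, since they can be absorbed into the later weights.

*Definition 1 (Causality):* The inputs and weights are *causal* if each $v_i$ is independent of

$$\mathcal F_{i-1}=\sigma(x_1,\dots,x_i,\ v_1,\dots,v_{i-1},\ \lambda_1,\dots,\lambda_{i-1}).$$

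Thus $\lambda_i$ may depend on the current sample, on the whole past, on private randomness, and even on $\hat{\mathbf w}$.

*Definition 2 (Error and half-width):* With $\mathbf z_n=\mathbf w_n-\hat{\mathbf w}$, let

$$r_n=\max_{x\in\mathcal X}|\mathbf z_n^{\mathrm T}\mathbf u(x)|,\qquad
\rho_n=\max_{x\in\mathcal X}\ \sigma_n\sqrt{\mathbf u(x)^{\mathrm T}\mathbf A_n^{-1}\mathbf u(x)}.$$

Here $r_n$ is the largest deviation of the filter from the true system. The *half-width* $\rho_n$ is the bound on that deviation which $\mathcal E_n$ certifies. Up to constants depending on the dictionary, these quantities are $\|\mathbf z_n\|_2$ and the diameter of $\mathcal E_n$. Both are invariant under invertible linear changes of the parameter, as is (1).

*Observation:* Define $\mathbf g_n=\mathbf A_n\mathbf z_n$ and $S_n=\sigma_n^2-\mathbf z_n^{\mathrm T}\mathbf A_n\mathbf z_n$. Then

$$\mathbf g_n=\mathbf g_0+\sum_{i\le n}\lambda_iv_i\mathbf u_i,\qquad S_n=S_0+\sum_{i\le n}\lambda_id_i. \tag{2}$$

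In particular, $S_n\ge S_0>0$, $\hat{\mathbf w}\in\mathcal E_n$ and $r_n\le\rho_n$.

*Proof:* Step $i$ of (1) adds $\lambda_i[(y_i-\mathbf w^{\mathrm T}\mathbf u_i)^2-1]$ to the function $(\mathbf w-\mathbf w_{i-1})^{\mathrm T}\mathbf A_{i-1}(\mathbf w-\mathbf w_{i-1})-\sigma_{i-1}^2$; see [1, Appendix A]. Compare gradients and values at $\mathbf w=\hat{\mathbf w}$. ∎

## III. Lower Bounds

### A. Asymptotic Bounds

Define

$$C_\alpha=\frac{2(\alpha+1)(2\alpha+1)^{\alpha-1/2}}{(2\alpha)^\alpha},\qquad\text{so that } C_1=2\sqrt3.$$

**Theorem 1:** Let Assumption 1 hold, and let the inputs and weights be causal.

(a) Fix $a,b>0$ with $a+2\alpha b=1$. Put $r^*=\limsup n^ar_n$ and $\rho^*=\limsup n^b\rho_n$. Then, w.p.1, either one of these is infinite or

$$r^*(\rho^*)^{2\alpha}\ \ge\ \frac{2b(\alpha+1)\,m^{\alpha+1}}{K}. \tag{3}$$

(b) W.p.1,

$$\limsup_{n\to\infty}\ n\rho_n^{2\alpha+1}\ \ge\ \frac{C_\alpha\,m^{\alpha+1}}{K}. \tag{4}$$

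*Proof:* See Appendix A. ∎

The proof uses a log-determinant potential, as is usual for ellipsoids represented by weighted constraints [5], [13]. Informally, a sample improves this potential only if its slack is below $\rho_n^2/m$, which has probability about $K(\rho_n^2/m)^\alpha$. The noise in such a sample is close to $\pm1$, so giving it weight displaces the center. This limits the improvement to order $r_n/m$. Polynomial decay of $\rho_n$ requires an average improvement of order $1/n$ per sample.

One consequence of (3) is that a filter with $r_n=O(n^{-a})$ for every $a<1$ cannot have a half-width that decays like any power of $n$.

### B. A Finite-Sample Bound

Theorem 1 concerns upper limits. The next result shows that the same exponents constrain time averages at every horizon. Let $\|\mathbf z\|_{\mathcal X}=\max_x|\mathbf z^{\mathrm T}\mathbf u(x)|$, let $\|\cdot\|_*$ be its dual norm, and put

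$$T_0=\max\{\|\mathbf A_0\mathbf z\|_*:\|\mathbf z\|_{\mathcal X}\le1\}.$$

**Theorem 2:** Let the inputs and weights be causal; Assumption 1 is not needed. For $n\ge1$, $\eta>0$ and $0<\epsilon\le\min\{\frac14,\frac12\sqrt{S_0/T_0}\}$,

$$\mathrm{Prob}\Big\{\frac1n\sum_{i=0}^{n-1}r_i\le\eta\ \text{ and }\ \min_{0\le i\le n}\rho_i\le\epsilon\Big\}\le4n\eta\,F(8\epsilon^2). \tag{5}$$

In particular,

$$\mathrm{Prob}\Big\{\frac1n\sum_{i=0}^{n-1}\rho_i\le\epsilon\Big\}\le4n\epsilon\,F(8\epsilon^2). \tag{6}$$

*Proof:* See Appendix B. ∎

## IV. Algorithms That Attain the Bounds

By (2), good weights should favor samples with small slack while keeping $\mathbf g_n$ small. Neither quantity is observable, so both algorithms below maintain a second estimate $\mathbf p_i$ of $\hat{\mathbf w}$, called the *pilot*. They estimate $v_i$ and $\mathbf g_{i-1}$ by

$$\hat e_i=y_i-\mathbf p_{i-1}^{\mathrm T}\mathbf u_i,\qquad \mathbf c_i=\mathbf A_{i-1}(\mathbf w_{i-1}-\mathbf p_{i-1}). \tag{7}$$

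The pilot only selects weights, so the guarantee $\hat{\mathbf w}\in\mathcal E_n$ does not depend on its accuracy. Neither algorithm uses $\hat{\mathbf w}$, and both need $O(m^2)$ storage and operations per sample. Discarding samples to keep a running sum balanced is an idea familiar from online thinning [14].

### A. Optimal Exponents for Random Inputs

The first algorithm uses K-SM-NLMS as its pilot. We rescale the parameter so that $\|\mathbf u(x)\|_2\le1$.

> **Algorithm 1** (parameters $b,H>0$; $\mathbf p_0=\mathbf w_0$)
>
> For $i\ge1$, repeat:
> 1. Compute $\hat e_i$ and $\mathbf c_i$ using (7).
> 2. If $|\hat e_i|\ge1-2i^{-2b}$ and $\|\mathbf c_i+i\hat e_i\mathbf u_i\|_2\le Hi$, set $\lambda_i=i$. Otherwise set $\lambda_i=0$.
> 3. Update the ellipsoid using (1).
> 4. Let $\mathbf p_i$ be the Euclidean projection of $\mathbf p_{i-1}$ onto $\{\mathbf w:|y_i-\mathbf w^{\mathrm T}\mathbf u_i|\le1\}$.

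**Theorem 3:** Let Assumption 1 hold. Let the inputs be i.i.d. and independent of the noise, with

$$\mathrm{Prob}\{\mathbf f^{\mathrm T}\mathbf u_i=0\}=0\quad\text{for every }\mathbf f\ne\mathbf 0. \tag{8}$$

Suppose that $a+2\alpha b=1$ and $0<b\le a<1/\alpha$. If $H$ exceeds a constant depending only on the law of $\mathbf u_i$, then w.p.1 Algorithm 1 satisfies

$$r_n=O(n^{-a}),\qquad\rho_n=O(n^{-b}),$$

and updates the ellipsoid $O(n^a)$ times up to time $n$.

*Proof:* See Appendix C. ∎

Condition (8) holds for the Gaussian kernel whenever the input has a density, because $\mathbf f^{\mathrm T}\mathbf u(x)$ is then a nonzero real-analytic function. The choice $a=b=1/(2\alpha+1)$ is allowed for every $\alpha$ and matches the exponent in (4).

**Corollary 1:** Let the noise and inputs be as in Theorem 3, with $\alpha\le1$, and let $a\ge b>0$. Causal weights with $r_n=O(n^{-a})$ and $\rho_n=O(n^{-b})$ w.p.1 exist if and only if $a+2\alpha b\le1$.

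*Proof:* If $t=a+2\alpha b>1$, apply Theorem 1(a) to $(a/t,b/t)$. Both upper limits would vanish, contradicting (3). If $t\le1$, increase $a$ to $1-2\alpha b$, which is less than $1/\alpha$, and apply Theorem 3. ∎

### B. Optimal Constants for the Laplacian Kernel

Let $\mathcal X$ be a compact interval, $\kappa(x,x')=e^{-|x-x'|/\xi}$ and $\chi_1<\dots<\chi_m$. On $[\chi_j,\chi_{j+1}]$, each component of $\mathbf u$ solves $\xi^2f''=f$. Therefore

$$\mathbf u(x)=\frac{\sinh\frac{\chi_{j+1}-x}{\xi}\,\mathbf u(\chi_j)+\sinh\frac{x-\chi_j}{\xi}\,\mathbf u(\chi_{j+1})}{\sinh\frac{\chi_{j+1}-\chi_j}{\xi}}.$$

The two coefficients are nonnegative and sum to at most one. Outside $[\chi_1,\chi_m]$, the vector $\mathbf u(x)$ is the nearest $\mathbf u(\chi_j)$ times a factor in $(0,1]$. Hence both maxima in Definition 2 are attained at dictionary points.

The Gram matrix is invertible, so we may take the function values at the dictionary points as the parameter. Then $\mathbf u(\chi_j)$ is the $j$th coordinate vector, and

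$$r_n=\|\mathbf z_n\|_\infty,\qquad\rho_n^2=\sigma_n^2\max_j[\mathbf A_n^{-1}]_{jj}. \tag{9}$$

Fix $a,b>0$ with $a+2\alpha b=1$, and put

$$q=2b(\alpha+1),\qquad \ell_i=i^{q-a},\qquad n_k=\lfloor k^{2/a}\rfloor .$$

*Block* $k$ consists of the instants $n_{k-1}<i\le n_k$. Throughout this block the input is $\chi_j$, where $j\equiv k\pmod m$. The last $\lfloor(n_k-n_{k-1})/\sqrt k\rfloor$ instants of the block form its *tail*. Set $L_i=0$ in the tails and $L_i=\ell_i/2$ elsewhere.

The $j$th coordinate of the pilot is the average of the largest and smallest outputs observed so far at $\chi_j$, or zero if there are none.

> **Algorithm 2** (parameters $a,b,H>0$; initial sign $\omega_1=1$)
>
> For $i\ge1$, with current input $\chi_j$, repeat:
> 1. Compute $\hat e_i$ and $\mathbf c_i$ using (7).
> 2. If $\omega_i\hat e_i\ge\max\{\frac12,\,1-\frac12Hi^{-2b}\}$, call $i$ a *hit*, and set $\lambda_i=(L_i-\omega_ic_{i,j})_+/|\hat e_i|$ and $\omega_{i+1}=-\omega_i$. Otherwise set $\lambda_i=0$ and $\omega_{i+1}=\omega_i$.
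> 3. If $\operatorname{tr}\mathbf A_{i-1}+\lambda_i>i^q\ln i$, reset $\lambda_i=0$.
> 4. Update the ellipsoid using (1), and update the pilot.

Within a block, the error at the current dictionary point alternates in sign. In the tail it is returned nearly to zero.

**Theorem 4:** Let Assumption 1 hold, with the kernel and inputs of this subsection and any $m\ge1$.

(a) If $b<a<1/\alpha$, then for every $H>0$, Algorithm 2 has $\rho^*=\sqrt{mH}$ and attains equality in (3) w.p.1.

(b) If $a=b=1/(2\alpha+1)$, then for a suitable $H=H(\alpha,K,m)$, it attains equality in (4) w.p.1.

*Proof:* See Appendix D. ∎

## V. Example

Let the noise be uniform on $[-1,1]$, so that $\alpha=1$, $K=1/2$ and $F(t)\le t$. The bounds (3), (4) and (6) become

$$r^*(\rho^*)^2\ge8bm^2,\qquad\limsup n\rho_n^3\ge4\sqrt3\,m^2,\qquad\mathrm{Prob}\Big\{\frac1n\sum_{i<n}\rho_i\le\epsilon\Big\}\le32n\epsilon^3 .$$

Take the Laplacian kernel on an interval with $m=25$. The optimal asymptotic curve $(4\sqrt3\,m^2/n)^{1/3}$ reaches $0.1$ at $n\approx4.3\times10^6$.

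By comparison, after $N$ observations at a dictionary point, the exact membership set confines the value there to an interval of mean half-length $2/(N+1)$. This equals $0.1$ when $N=19$, which takes $475$ samples for all $25$ points. The first figure evaluates an asymptotic law and is not a finite-sample bound, but the comparison indicates the size of the loss.

## VI. Conclusion

For a fixed dictionary and i.i.d. symmetric noise with a power law at its bound, this paper has determined the best decay exponent of the ellipsoids generated by (1). It has also shown that the accuracy of their centers trades off against their size. The constants are optimal for every dictionary size, as the Laplacian construction shows.

The best constants for a prescribed input distribution remain undetermined, as does the trade-off when $\alpha>1$ and $a\ge1/\alpha$. The lower bounds apply to (1) only. They do not cover algorithms that revise past weights or tighten a constraint before using it [15].

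## Appendix A: Proof of Theorem 1

Define

$$\Phi_n=\frac1m\ln\det\mathbf A_n-\ln S_n .$$

Since the vectors $\mathbf u(x)$ span $\mathbb R^m$, there is $c>0$ such that $\max_x\mathbf u(x)^{\mathrm T}\mathbf P\mathbf u(x)\ge c\,\lambda_{\max}(\mathbf P)$ for every $\mathbf P\succ0$. Together with $\sigma_n^2\ge S_n$, this gives

$$\rho_n^2\ge c\,e^{-\Phi_n}. \tag{10}$$

We first examine one step. At time $n$, write

$$\nu=\lambda_nG_n,\qquad s=S_{n-1}G_n>0,\qquad\zeta=\mathbf u_n^{\mathrm T}\mathbf z_{n-1},\qquad\zeta'=\mathbf u_n^{\mathrm T}\mathbf z_n .$$

The variables $s$ and $\zeta$ are $\mathcal F_{n-1}$-measurable. By (2) and the inequality $\frac1m\ln(1+\nu)\le\ln(1+\nu/m)$,

$$\Phi_n-\Phi_{n-1}=\frac1m\ln(1+\nu)-\ln\Big(1+\frac{\nu d_n}{s}\Big)\le\frac\nu m\Big(1-\frac{md_n}s\Big)_+ . \tag{11}$$

We have $e_n=v_n-\zeta$ and $\mathbf u_n^{\mathrm T}\mathbf A_n^{-1}\mathbf u_n=G_n/(1+\nu)$. Thus (1) yields

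$$\nu\,(v_n-\zeta')=\zeta'-\zeta. \tag{12}$$

The Cauchy–Schwarz inequality gives $(\mathbf u^{\mathrm T}\mathbf z_i)^2\le(\sigma_i^2-S_i)\,\mathbf u^{\mathrm T}\mathbf A_i^{-1}\mathbf u$. Applying it with $\mathbf u=\mathbf u_n$ and $i=n-1,n$, and using $S_n\ge S_{n-1}$, we obtain

$$\zeta^2+s\le\rho_{n-1}^2,\qquad\zeta'^2+\frac{s}{1+\nu}\le\rho_n^2. \tag{13}$$

Now fix positive rationals $\bar r,\bar\rho$. When $s\le\bar\rho^2n^{-2b}$, put

$$R_n=\min\Big\{\bar r\,n^{-a},\ \sqrt{\bar\rho^2n^{-2b}-s}\Big\}.$$

If in addition $|\zeta|\le R_n$, define

$$Y_n=\frac1m\big(R_n-\zeta\operatorname{sgn}v_n\big)\Big(1-\frac{md_n}s\Big)_+ .$$

In all other cases let $Y_n=0$. Both conditions are $\mathcal F_{n-1}$-measurable, and $0\le Y_n\le2\bar rn^{-a}$.

Whenever $R_n$ is defined, we have $R_ns^\alpha\le D/n$ with

$$D=\bar r\,\bar\rho^{2\alpha}. \tag{14}$$

If $a=b$, maximizing $s^\alpha\sqrt{\bar\rho^2n^{-2b}-s}$ over $s$ shows that we may instead take

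$$D=\frac{(2\alpha)^\alpha}{(2\alpha+1)^{\alpha+1/2}}\,\bar\rho^{2\alpha+1}. \tag{15}$$

By symmetry of the noise, the term of $Y_n$ containing $\operatorname{sgn}v_n$ has conditional mean zero. Moreover, as $t\downarrow0$,

$$\mathbb E(1-d_n/t)_+=\frac1t\int_0^tF(t')\,dt'=\Big(\frac K{\alpha+1}+o(1)\Big)t^\alpha .$$

Consequently, with a deterministic $o(1)$,

$$\mathbb E[Y_n\mid\mathcal F_{n-1}]\le\frac{KD+o(1)}{(\alpha+1)m^{\alpha+1}\,n}.$$

It follows that $\mathbb EY_n^2=O(n^{-1-a})$. The martingale $\sum_n(Y_n-\mathbb E[Y_n\mid\mathcal F_{n-1}])$ is therefore bounded in $L^2$ and converges. Hence, w.p.1,

$$\sum_{i\le n}Y_i\le\Big(\frac{KD}{(\alpha+1)m^{\alpha+1}}+o(1)\Big)\ln n. \tag{16}$$

Consider a path on which (16) holds, $r^*<\bar r$ and $\rho^*<\bar\rho$. We claim that

$$\Phi_n-\Phi_{n-1}\le(1+o(1))\,Y_n\quad\text{for all large }n. \tag{17}$$

By (13) and $|\zeta|\le r_{n-1}$, the two conditions in the definition of $Y_n$ hold for large $n$. If $d_n\ge s/m$, then (17) follows from (11).

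Along the remaining instants, $|v_n|\to1$ and $\zeta,\zeta'\to0$, so (12) gives $\nu\to0$. By (13), for large $n$,

$$\zeta'^2\le\rho_n^2+s\nu-s\le\bar\rho^2n^{-2b}-s .$$

Also $|\zeta'|\le r_n\le\bar rn^{-a}$, and therefore $|\zeta'|\le R_n$. Multiplying (12) by $\operatorname{sgn}v_n$ gives

$$\nu\le\frac{R_n-\zeta\operatorname{sgn}v_n}{|v_n|-R_n}.$$

The denominator tends to one, so (11) proves (17).

On the same path, (10) gives $\Phi_n\ge2b\ln n-O(1)$. Comparing this with (16) and (17) yields

$$D\ge\frac{2b(\alpha+1)m^{\alpha+1}}K.$$

Only countably many pairs $(\bar r,\bar\rho)$ are involved, so we may let them decrease to $(r^*,\rho^*)$. With (14), this proves (3).

For (4), take $a=b=1/(2\alpha+1)$. There is nothing to prove if $\rho^*=\infty$. Otherwise $r^*\le\rho^*<\infty$, and (15) gives the result.

## Appendix B: Proof of Theorem 2

Note that $0<\|\mathbf u_i\|_*\le1$. Put

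$$T_i=T_0+\sum_{k\le i}\lambda_k\|\mathbf u_k\|_*,\qquad\boldsymbol\beta_i=\mathbf g_i/T_i,\qquad h_i=S_i/T_i .$$

The triangle inequality gives $\|\mathbf A_i\mathbf z\|_*\le T_i\|\mathbf z\|_{\mathcal X}$ for all $\mathbf z$. In particular $\mathbf z^{\mathrm T}\mathbf A_i\mathbf z\le T_i\|\mathbf z\|_{\mathcal X}^2$. Since $\rho_i=\max\{\|\mathbf z\|_{\mathcal X}:\mathbf z^{\mathrm T}\mathbf A_i\mathbf z\le\sigma_i^2\}$, we get

$$\|\boldsymbol\beta_i\|_*\le r_i,\qquad h_i\le\sigma_i^2/T_i\le\rho_i^2. \tag{18}$$

With $\theta=\lambda_i\|\mathbf u_i\|_*/T_i\in[0,1)$, equation (2) gives

$$\boldsymbol\beta_i=(1-\theta)\boldsymbol\beta_{i-1}+\theta v_i\frac{\mathbf u_i}{\|\mathbf u_i\|_*},\qquad h_i\ge(1-\theta)h_{i-1}+\theta d_i .$$

Let $\tau=4\epsilon^2<1$ and $\Psi_i=1-\|\boldsymbol\beta_i\|_*-h_i/\tau$.

If $d_i\ge2\tau$, use $\|\boldsymbol\beta_i\|_*\ge(1-\theta)\|\boldsymbol\beta_{i-1}\|_*-\theta$ to obtain

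$$\Psi_i\le(1-\theta)\Psi_{i-1}+\theta(2-d_i/\tau)\le(1-\theta)\Psi_{i-1}.$$

If $d_i<2\tau$, use $\|\boldsymbol\beta_i\|_*\ge\theta|v_i|-(1-\theta)\|\boldsymbol\beta_{i-1}\|_*$ to obtain

$$\Psi_i\le(1-\theta)\Psi_{i-1}+2\|\boldsymbol\beta_{i-1}\|_*+\theta(1-|v_i|-d_i/\tau).$$

The last term is nonpositive because $1-|v_i|\le d_i$. In both cases,

$$(\Psi_i)_+\le(\Psi_{i-1})_++2r_{i-1}\mathbf 1\{d_i<2\tau\}. \tag{19}$$

The condition on $\epsilon$ gives $\Psi_0\le0$. If $\rho_i\le\epsilon$, then (18) gives $\Psi_i\ge1-\frac14-\frac14=\frac12$. By (19), the event in (5) therefore implies $Z\ge1/4$, where

$$Z=\sum_{i=1}^nr_{i-1}\,\mathbf 1\{r_0+\dots+r_{i-1}\le n\eta\}\,\mathbf 1\{d_i<2\tau\}.$$

Causality gives $\mathbb EZ\le n\eta F(2\tau)$, and Markov's inequality proves (5). Taking $\eta=\epsilon$ and using $r_i\le\rho_i$ proves (6).

## Appendix C: Proof of Theorem 3

We use the following form of the strong law here and in Appendix D.

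*Lemma 1:* Let $a>0$, and let $X_i\in[0,1]$ be independent with $\mathbb EX_i=(c+o(1))i^{a-1}$. If $q>0$ and $I$ is a deterministic set of integers with density $\vartheta$, then w.p.1

$$\sum_{i\in I,\ i\le n}i^{q-a}X_i=(\vartheta c/q+o(1))\,n^q .$$

*Proof:* Summation by parts gives the formula for the means. The variances of $i^{-a}X_i$ are $O(i^{-1-a})$, so $\sum_{i\in I}i^{-a}(X_i-\mathbb EX_i)$ converges w.p.1. Kronecker's lemma completes the proof. ∎

By (8) and compactness of the unit sphere, there is $\delta\in(0,1]$ such that

$$\mathrm{Prob}\{|\mathbf f^{\mathrm T}\mathbf u_i|\ge\delta\}\ge3/4\quad\text{for all unit vectors }\mathbf f. \tag{20}$$

Take $H\ge2/\delta$. Write $\tau_i=i^{-2b}$, so that $\tau_i^\alpha=i^{a-1}$. In this appendix, conditioning is on the first $i-1$ data pairs.

*1) Accuracy of the pilot:* Let $\pi_i=\|\mathbf p_i-\hat{\mathbf w}\|_2$. Projection onto a convex set containing $\hat{\mathbf w}$ gives

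$$\pi_i^2\le\pi_{i-1}^2-(|\hat e_i|-1)_+^2 .$$

Suppose that $\pi_{i-1}\ge\epsilon$, where $0<\epsilon\le1$. With conditional probability at least $\frac38F(\delta\epsilon/2)$, the number $\mathbf u_i^{\mathrm T}(\mathbf p_{i-1}-\hat{\mathbf w})$ has magnitude at least $\delta\pi_{i-1}$, the noise has the opposite sign, and $d_i\le\delta\epsilon/2$. In that case $|\hat e_i|\ge1+\delta\pi_{i-1}/2$, so $\pi_i^2\le(1-\delta^2/4)\pi_{i-1}^2$.

Take $\epsilon=n^{-t}$ with $0<t<1/\alpha$. If $\pi_n\ge\epsilon$, only $O(\ln n)$ such contractions have occurred in $n$ trials, each with conditional success probability at least a constant times $n^{-t\alpha}$. Comparison with a binomial variable and the Chernoff bound show that the probabilities of these events are summable in $n$. By the Borel–Cantelli lemma, w.p.1,

$$\pi_n=O(n^{-t})\quad\text{for every }t<1/\alpha. \tag{21}$$

Both $a$ and $2b$ are less than $1/\alpha$. Hence $\pi_n=o(n^{-a})$ and $\pi_n=o(\tau_n)$.

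*2) Upper bounds on the sums:* For large $i$, an accepted sample has $|v_i|\ge1-3\tau_i$, and so $d_i\le6\tau_i$. Apply Lemma 1 to $X_i=\mathbf 1\{d_i\le6\tau_i\}$ with the positive exponents $a$, $1+a$ and $1+a-2b$. This shows that there are $O(n^a)$ updates, and that

$$\|\mathbf A_n\|_2=O(n^{1+a}),\qquad S_n=O(n^{1+a-2b}). \tag{22}$$

It follows that

$$\mathbf c_i=\mathbf g_{i-1}-\mathbf A_{i-1}(\mathbf p_{i-1}-\hat{\mathbf w})=\mathbf g_{i-1}+o(i).$$

At an update, $\mathbf g_i=\mathbf c_i+i\hat e_i\mathbf u_i+o(i)$, and between updates $\mathbf g_i$ is constant. The second test in Algorithm 1 therefore gives

$$\|\mathbf g_n\|_2\le(H+o(1))n,\qquad\|\mathbf c_n\|_2\le(H+o(1))n. \tag{23}$$

*3) Excitation of the accepted samples:* Let $\mathbf f_i=\mathbf c_i/\|\mathbf c_i\|_2$, or a fixed unit vector if $\mathbf c_i=\mathbf 0$. Define

$$\mathcal D_i=\{|\mathbf f_i^{\mathrm T}\mathbf u_i|\ge\delta,\ \ v_i\,\mathbf f_i^{\mathrm T}\mathbf u_i<0,\ \ d_i\le\tau_i\}.$$

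For large $i$, on $\mathcal D_i$, the residual $\hat e_i$ has the sign of $v_i$, passes the first test, and has magnitude $1+o(1)$. With $t=\|\mathbf c_i\|_2/i$,

$$\|\mathbf c_i/i+\hat e_i\mathbf u_i\|_2^2\le t^2-2\delta|\hat e_i|t+\hat e_i^2 .$$

The right side is convex in $t\in[0,H+o(1)]$. It is thus at most $\max\{1,H^2-2\delta H+1\}+o(1)$, which is less than $H^2$. So every late sample for which $\mathcal D_i$ occurs is accepted.

Applying (20) to $\mathbf f_i$ and to an arbitrary second unit vector gives, for $i\ge2$,

$$\mathbb E[\mathbf 1_{\mathcal D_i}\mathbf u_i\mathbf u_i^{\mathrm T}\mid\text{past}]\succeq\tfrac14\delta^2F(\tau_i)\,\mathbf I .$$

Each entry of $\mathbf 1_{\mathcal D_i}\mathbf u_i\mathbf u_i^{\mathrm T}$ has conditional variance at most $F(\tau_i)=O(i^{a-1})$. The centered entries, divided by $i^a$, thus sum to a convergent martingale. By Kronecker's lemma, their undivided partial sums are $o(n^a)$. Therefore, for some $c>0$ and all large $n$,

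$$\mathbf A_n\succeq\frac n2\sum_{n/2<i\le n}\mathbf 1_{\mathcal D_i}\mathbf u_i\mathbf u_i^{\mathrm T}\succeq c\,n^{1+a}\mathbf I. \tag{24}$$

Finally, (22)–(24) give $r_n\le\|\mathbf A_n^{-1}\mathbf g_n\|_2=O(n^{-a})$ and

$$\rho_n^2\le\frac{S_n+\mathbf g_n^{\mathrm T}\mathbf A_n^{-1}\mathbf g_n}{\lambda_{\min}(\mathbf A_n)}=O(n^{-2b}+n^{-2a})=O(n^{-2b}).$$

## Appendix D: Proof of Theorem 4

Block $k$ has length $(2/a+o(1))k^{2/a-1}$, and $n_{k+1}/n_k\to1$. Hence the instants with input $\chi_j$ have density $1/m$, and the tails have density zero. All statements below hold w.p.1.

*1) The pilot and the hits:* For large $n$, each dictionary point has received at least $n/(2m)$ samples. Let $0<t<1/\alpha$. The probability that none of these samples has noise within $n^{-t}$ of a given endpoint $\pm1$ is at most $\exp(-cn^{1-t\alpha})$ for some $c>0$. So the pilot error again satisfies (21).

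Put $\tau_i=Hi^{-2b}$. The pilot error is $o(\tau_i)$, and $d_i=(1-|v_i|)(1+|v_i|)$. Thus, for every $\epsilon\in(0,1)$ and all large $i$,

$$\omega_iv_i>0,\ d_i\le(1-\epsilon)\tau_i\quad\Longrightarrow\quad i\text{ is a hit}\quad\Longrightarrow\quad\omega_iv_i>0,\ d_i\le(1+\epsilon)\tau_i. \tag{25}$$

The sign $\omega_i$ is determined by the past. By symmetry, the variables $\omega_iv_i$ are therefore i.i.d. with the law of $v_i$.

Put $N=KH^\alpha/2$. Apply Lemma 1 to the two outer events in (25), and let $\epsilon\downarrow0$. For a deterministic set $I$ of density $\vartheta$, this gives

$$\sum_{\text{hits }i\in I,\ i\le n}\ell_i=(\vartheta N/q+o(1))\,n^q. \tag{26}$$

We also have $\mathbb E[d_i\mathbf 1\{d_i\le t\}]=(\frac{K\alpha}{\alpha+1}+o(1))t^{\alpha+1}$ and $q-2b=\frac{q\alpha}{\alpha+1}>0$. The same argument, with the indicators multiplied by $d_i/(2\tau_i)$, gives

$$\sum_{\text{hits }i\le n}\ell_id_i=(NH/q+o(1))\,n^{q-2b}. \tag{27}$$

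In the tail of block $k$, the independent events $\{\omega_iv_i>0,\ d_i\le\tau_i/2\}$ have total probability of order $\sqrt k$. By the Chernoff bound and the Borel–Cantelli lemma, every late tail contains at least two hits.

*2) Step 3 is eventually inactive:* That step ensures that $\|\mathbf A_i\|_2$ and $\lambda_i$ are $O(i^q\ln i)$. Since $a<1/\alpha$, (21) gives

$$\mathbf c_i=\mathbf g_{i-1}+o(\ell_i),\qquad\lambda_i(\hat e_i-v_i)=o(\ell_i).$$

By (2), an update at input $\chi_j$ changes only coordinate $j$ of $\mathbf g$. If its weight is positive, then $c_{i,j}+\lambda_i\hat e_i=\omega_iL_i$, so

$$g_{i,j}=\omega_iL_i+o(\ell_i). \tag{28}$$

From some time on, therefore, each positive-weight update leaves $|g_{i,j}|\le\ell_i$, and each weight proposed in Step 2 is at most $2(\ell_i+|g_{i-1,j}|)$. The weights used before time $n$, together with the weight proposed at time $n$, thus total at most

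$$O(1)+4\sum_{\text{hits }i\le n}\ell_i=O(n^q).$$

Hence Step 3 acts only finitely often. Afterwards, every hit either satisfies (28), or has weight zero and satisfies $\omega_ig_{i,j}\ge L_i-o(\ell_i)$.

*3) Behavior within a block:* Consider a late tail with input $\chi_j$. If one of its hits has positive weight, then (28) gives $g_{n,j}=o(\ell_n)$ at the end of the block. Otherwise $g_{n,j}$ is constant in the tail, and two hits of opposite signs give the same conclusion. Since $n_{k+m}/n_k\to1$, this coordinate remains $o(\ell_n)$ until its next block begins.

Each late block thus starts with $\mathbf g=o(\ell_n)$. Because the signs of the hits alternate, Step 2 and (28) give the following weights.

- The first hit before the tail has weight $(\frac12+o(1))\ell_i$.
- Every later hit before the tail has weight $(1+o(1))\ell_i$.
- Every hit in the tail has weight at most $(\frac12+o(1))\ell_i$.

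Only the current coordinate of $\mathbf g_n$ can be larger than $o(\ell_n)$, so

$$\|\mathbf g_n\|_2\le(\tfrac12+o(1))\,n^{q-a}. \tag{29}$$

The first hit of block $k$ has $\ell_i=O(k^{2q/a-2})$, so all first hits up to time $n$ contribute $o(n^q)$ to (26). The tails also contribute $o(n^q)$, since their density is zero. From (2), (26) and (27), we conclude that

$$\mathbf A_n=\frac{N}{mq}\,n^q\,(\mathbf I+o(1)),\qquad S_n\le(NH/q+o(1))\,n^{q-2b}. \tag{30}$$

*4) The constants:* Put $R=mq/(2N)=mq/(KH^\alpha)$. By (29) and (30),

$$r_n\le\|\mathbf z_n\|_2\le(R+o(1))\,n^{-a}.$$

Using (9) and $\sigma_n^2=S_n+\mathbf z_n^{\mathrm T}\mathbf A_n\mathbf z_n$, we also obtain

$$\rho_n^2\le(1+o(1))\big(mHn^{-2b}+R^2n^{-2a}\big).$$

By the definitions of $R$ and $q$,

$$R\,(mH)^\alpha=\frac{2b(\alpha+1)m^{\alpha+1}}{K}. \tag{31}$$

If $a>b$, then $r^*\le R$ and $\rho^*\le\sqrt{mH}$. By (3) and (31), both inequalities are equalities. This proves (a).

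If $a=b=1/(2\alpha+1)$, choose the unique $H>0$ with $mH=2\alpha R^2$. Then $(\rho^*)^2\le(2\alpha+1)R^2$, and (31) gives

$$(\rho^*)^{2\alpha+1}\le\frac{(2\alpha+1)^{\alpha+1/2}}{(2\alpha)^\alpha}\cdot\frac{2b(\alpha+1)m^{\alpha+1}}{K}=\frac{C_\alpha m^{\alpha+1}}K .$$

Together with (4), this proves (b).
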